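\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\mbf}{\mathbf}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sample Bound for\\ Peer-to-Peer Federated Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Lalitha, Kilinc, Javidi and Koushanfar on how many samples the nodes of a network need before they all select a best-fitting model. We give a one-page proof that follows a single fractional moment of the belief ratios and needs no estimate of how the network mixes. The theorem is false exactly as printed, so we prove it in corrected form and show by counterexamples that none of our four corrections can be dropped. The corrected theorem keeps the original assumptions, including arbitrary strongly connected directed graphs, misspecified models and arbitrary positive priors.
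\end{abstract}

\section{Introduction}

In federated learning, devices train a common model while their data stay local \citep{mcmahan}. \citet{source} removed the central server from this scheme by using a rule from social learning \citep{nedic,shahrampour,ljs}. Each node applies Bayes' rule to its newest sample and then takes a weighted geometric mean of its neighbors' beliefs. Their Theorem~1 asserts that, with probability at least $1-\delta$, all $N$ nodes choose an optimal parameter among $M$ candidates once
\begin{equation}\label{eq:printed}
n\ \ge\ \frac{16\,C\log\frac{NM}{\delta}}{K(\Theta)^2\,(1-\lmax(W))}.
\end{equation}
Here $C$ bounds the log-likelihood ratios, $K(\Theta)$ measures how well the network separates optimal parameters from the others, and $\lmax(W)$ is the largest nontrivial eigenvalue of the weight matrix $W$.

The finite-sample proofs known to us share one plan. They expand a log-belief ratio over all past rounds, compare every power $W^k$ with its limit, sum the errors, and apply McDiarmid's inequality. \citet{source} take the comparison from \citet[Lemma~2]{shahrampour}, in the form
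\begin{equation}\label{eq:mixing}
\sum_{k=1}^n\sum_{j=1}^N\bigl|(W^k)_{ij}-v_j\bigr|\ \le\ \frac{4\log N}{1-\lmax(W)},
\end{equation}
where $\mbf v$ is the stationary distribution. Such a bound in turn needs a convergence rate for the entries of $W^k$ and a splitting of the sum at the mixing time. The leanest version of the plan that we know is that of \citet{nedic}, who make the comparison for the expectation only. The same sum is still used in recent work \citep{tsiligkaridis}. Our starting point is instead the usual argument for one node.

\begin{example}[A single node]
Let $r$ be the ratio of the beliefs in a wrong and an optimal parameter. Each sample multiplies $r$ by $e^{-z}$, where the log-likelihood ratio $z$ has positive mean. For small $s>0$, each sample therefore multiplies $\E[r^s]$ by a number $d<1$. An error requires $r\ge1$, so from a uniform prior its probability is at most $d^{\,n}$.
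\end{example}

Our contributions are the following.
\begin{itemize}
\item \textbf{A proof without mixing estimates.} A geometric mean is at most the arithmetic mean, so the one-node argument survives on a network, with $d$ replaced by a matrix $WD$, where $D$ is diagonal. The spectral gap then enters once, through a Rayleigh quotient. The expansion over past rounds, inequality~\eqref{eq:mixing}, McDiarmid's inequality and the separate burn-in condition on $n$ all disappear.
\item \textbf{A correct statement under the original assumptions.} Condition~\eqref{eq:printed} is not sufficient in general. We replace $C$ by $C^2$, add a term for the priors, put $1/\min_i v_i$ in place of $N$, and take the eigenvalue from the symmetrization of $W$. Theorem~\ref{thm:main} is the result, and Corollary~\ref{cor:printed} recovers the original form and the constant $16$.
\end{itemize}

The tools are borrowed. Bounding powers of a tilted matrix such as $WD$ is the standard route to Chernoff bounds for Markov chains \citep{gillman,leon}; see \citet{kachaiev} for a recent short treatment. Our Lemma~\ref{lem:form} is a discrete-time version of an estimate of \citet{guillin}. Our Lemma~\ref{lem:power} is a special case of a known consequence of Berger's power inequality \citep{pearcy,berger}, an inequality that \citet{huang} apply to non-reversible chains. We prove both lemmas in a few lines. Arithmetic and geometric pooling of beliefs were compared asymptotically by \citet{kayaalp}. What we add is the reduction of the learning theorem to these two facts, and the corrections.

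\medskip
\noindent\textbf{Notation}: Vectors are bold, $\one$ is the all-ones vector, and $[N]=\{1,\dots,N\}$. Inequalities between vectors hold entrywise. Logarithms are natural.

\section{Problem Setup}

This section recalls the setting of \citet{source}.

\subsection{The Model}

There are $N\ge2$ nodes and a set $\Theta$ of $M$ parameters. In round $k$, node $i$ receives an instance $X_i^{(k)}\sim\Prob_i$ and a label $Y_i^{(k)}\sim f_i(\cdot\mid X_i^{(k)})$. Different rounds are independent. Within a round, the samples of different nodes may be dependent. Node $i$ models its labels by likelihoods $l_i(y;\theta,x)$, none of which need equal $f_i$. The misfit of $\theta$ at node $i$, taken to be finite, is
\[
\Delta_i(\theta)=\E_{\Prob_i}\bigl[D_{\mathrm{KL}}\bigl(f_i(\cdot\mid X_i)\,\|\,l_i(\cdot;\theta,X_i)\bigr)\bigr].
\]
Let $\Theta^*$ be the set of parameters that minimize every $\Delta_i$ simultaneously.

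\begin{assumption}\label{as:learn}
The set $\Theta^*$ is nonempty.
\end{assumption}

We also take $\Theta^*\neq\Theta$, since otherwise no error is possible.

\subsection{The Communication Network}

The network is described by a row-stochastic matrix $W$, with $W_{ij}>0$ when node $i$ listens to node $j$.

\begin{assumption}\label{as:net}
The matrix $W$ is irreducible.
\end{assumption}

\citet{source} also assume aperiodicity, which we do not need. Let $\mbf v$ be the stationary distribution of $W$ and let $\vmin=\min_i v_i>0$. Throughout,
\[
\ip{\mbf f}{\mbf g}=\sum_i v_if_ig_i,
\]
and $\|\cdot\|$ denotes the associated vector and operator norms. The adjoint of $W$ is $W^*_{ij}=v_jW_{ji}/v_i$. The symmetrization $\overline W=(W+W^*)/2$ is stochastic, irreducible and self-adjoint. Its second largest eigenvalue $\lmax(\overline W)$, taken with its sign, therefore satisfies
\[
\gamma:=1-\lmax(\overline W)\in(0,2].
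\]
If $W$ is reversible, that is $W^*=W$, then $\gamma$ is exactly the gap in \eqref{eq:printed}. Expanding $\mbf f$ in eigenvectors of $\overline W$ gives
\begin{equation}\label{eq:gap}
\ip{\mbf f}{W\mbf f}=\ip{\mbf f}{\overline W\mbf f}\le 1-\gamma\bigl(1-\ip{\mbf f}{\one}^2\bigr)\qquad\text{whenever }\|\mbf f\|=1.
\end{equation}

\subsection{The Learning Criterion}

After $n$ rounds node $i$ reports an estimate $\hat\theta_i^{(n)}$. For a given $\delta\in(0,1)$, the goal is
\[
\Prob\bigl(\exists\, i\in[N]:\ \hat\theta_i^{(n)}\notin\Theta^*\bigr)\le\delta.
\]

\section{Peer-to-peer Federated Learning Algorithm}

Node $i$ starts from a prior $\rho_i^{(0)}$ on $\Theta$. In round $k$ it computes the probability vectors
\begin{equation}\label{eq:alg}
b_i^{(k)}(\theta)\propto l_i\bigl(Y_i^{(k)};\theta,X_i^{(k)}\bigr)\,\rho_i^{(k-1)}(\theta),
\qquad
\rho_i^{(k)}(\theta)\propto\prod_{j=1}^N b_j^{(k)}(\theta)^{W_{ij}}.
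\end{equation}
Its estimate $\hat\theta_i^{(k)}$ is any maximizer of $\rho_i^{(k)}$.

\section{Analysis of Learning Algorithm}

The last assumption is also that of \citet{source}.

\begin{assumption}\label{as:bound}
All priors are strictly positive, and there are constants $0<\alpha<L$ with $\alpha<l_i(y;\theta,x)<L$ for all $i,y,\theta,x$.
\end{assumption}

Put $I_j(\theta,\psi)=\Delta_j(\psi)-\Delta_j(\theta)$ and
\[
C=\log\frac L\alpha,\qquad
K(\Theta)=\min_{\theta\in\Theta^*,\,\psi\notin\Theta^*}\sum_j v_jI_j(\theta,\psi),\qquad
R=\max_{i,\theta,\psi}\frac{\rho_i^{(0)}(\psi)}{\rho_i^{(0)}(\theta)}.
\]
Uniform priors have $R=1$. For $\theta^*\in\Theta^*$ and $\psi\notin\Theta^*$, the log-likelihood ratio
\begin{equation}\label{eq:z}
z_j^{(k)}=\log\frac{l_j(Y_j^{(k)};\theta^*,X_j^{(k)})}{l_j(Y_j^{(k)};\psi,X_j^{(k)})}
\end{equation}
lies in $[-C,C]$. Its mean is $I_j(\theta^*,\psi)\in[0,C]$, which is positive for at least one $j$. Hence $0<K(\Theta)\le C$.

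\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:learn}--\ref{as:bound} hold and let $\delta\in(0,1)$. Then algorithm~\eqref{eq:alg} satisfies
\[
\Prob\bigl(\exists\, i\in[N]:\ \hat\theta_i^{(n)}\notin\Theta^*\bigr)\le\delta
\]
whenever
\begin{equation}\label{eq:main}
n\ \ge\ \frac{5\,C^2\log\frac{3M}{\delta\,\vmin}}{K(\Theta)^2\,(1-\lmax(\overline W))}+\frac{2\log R}{K(\Theta)}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof.

\begin{remark}
A quadratic dependence on $C$ already appears in \citet{shahrampour} and \citet{nedic}, and the latter also have a term for the priors. The proof in \citet{source} treats uniform priors only, and it loses the square when it applies McDiarmid's inequality.
\end{remark}

\subsection{The Bound in Its Original Form}

\begin{corollary}\label{cor:printed}
Suppose also that the priors are uniform and $\vmin\ge N^{-3}$. Then the conclusion of Theorem~\ref{thm:main} holds whenever
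\begin{equation}\label{eq:sixteen}
n\ \ge\ \frac{16\,C^2\log\frac{NM}{\delta}}{K(\Theta)^2\,(1-\lmax(\overline W))}.
\end{equation}
If moreover $W$ is reversible and $C\le1$, then \eqref{eq:printed} suffices exactly as printed.
\end{corollary}

\begin{proof}
Since $M/\delta>2$, we have $3M/(\delta\vmin)\le(NM/\delta)^3$. So \eqref{eq:sixteen} implies \eqref{eq:main}. In the last case $\overline W=W$ and $C^2\le C$.
\end{proof}

The condition on $\vmin$ holds for every doubly stochastic $W$. It also holds on every undirected graph whose nodes weight their neighbors equally, and for the three matrices in the experiments of \citet{source}.

\begin{remark}
We keep the signed eigenvalue with which \eqref{eq:printed} is stated, whereas \citet{shahrampour} state \eqref{eq:mixing} with the largest nontrivial modulus. The signed version cannot be reached through \eqref{eq:mixing}, even for symmetric $W$. For two nodes with $W_{11}=W_{22}=\varepsilon<1/2$, the left side of \eqref{eq:mixing} tends to $(1-2\varepsilon)/(2\varepsilon)$ as $n\to\infty$, while the signed gap exceeds $1$.
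\end{remark}

\section{Counterexamples}

Each example below shows that one correction cannot be dropped, even if the other three are made and the constant $16$ is enlarged. The proof of Theorem~\ref{thm:main} does not use this section.

In all of them $W$ is irreducible and aperiodic, $\delta=1/20$ and $\Theta=\{\theta^*,\psi\}$. Labels are binary and instances play no role. For some $c\ge1$, every node uses
\[
l_j(1;\theta^*)=l_j(0;\psi)=\frac{e^c}{1+e^c}.
\]
We take $L=1$ and $\alpha=e^{-2c}$, so that $C=2c$ and $z_j^{(k)}=\pm c$. An \emph{informed} node sees the label $1$ with probability $3/4$ and has $I_j=c/2$. An \emph{uninformed} node sees fair labels and has $I_j=0$. One informed node suffices for $\Theta^*=\{\theta^*\}$. Unless we say otherwise, labels are independent and priors are uniform. With uniform priors, \eqref{eq:alg} gives
\begin{equation}\label{eq:unroll}
\log\frac{\rho_i^{(n)}(\theta^*)}{\rho_i^{(n)}(\psi)}=\sum_{k=1}^n\sum_j (W^k)_{ij}\,z_j^{(n+1-k)}.
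\end{equation}

\subsection{Likelihoods and Priors}

\begin{example}[$C$ cannot replace $C^2$]
Take two informed nodes with all weights $1/2$. The right side of \eqref{eq:printed} is $128\log(80)/c$, which is below $1$ for large $c$. Yet at $n=1$ both labels are $0$ with probability $1/16>\delta$, and then both nodes choose $\psi$.
\end{example}

\begin{example}[The priors cannot be ignored]
Take the same network with $c=1$, and fix any $n$. If both priors favor $\psi$ by a factor larger than $e^n$, then both nodes choose $\psi$ in round $n$ whatever the data.
\end{example}

\subsection{Networks}

\begin{example}[$N$ cannot replace $1/\vmin$]
Let $c=1$. Let $W$ be the walk on the path $1,\dots,N$ that steps down with probability $4/5$ and up with probability $1/5$, staying put when a step is impossible. It is reversible with $v_i\propto4^{-i}$, and its nontrivial eigenvalues are $\frac45\cos(\pi m/N)$ for $1\le m<N$ \citep[Section~XVI.3]{feller}. Let only node $1$ be informed. Then $K(\Theta)\ge3/8$, so \eqref{eq:printed} and \eqref{eq:sixteen} ask for $O(\log N)$ samples.

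For $n\le N-2$, however, no sample of node $1$ has reached node $N$. At $i=N$, the sum \eqref{eq:unroll} is then a nontrivial linear combination of independent fair signs. It is symmetric and vanishes with probability at most $1/2$, so node $N$ errs with probability at least $1/4$. The example also shows that \eqref{eq:mixing} fails for general $W$, even when stated with moduli.
\end{example}

\begin{example}[$W$ cannot replace $\overline W$]
\citet[Theorem~4 and its construction]{mehta} give, for arbitrarily large $N$, a doubly stochastic $W$ whose nontrivial eigenvalues are all $0$ and for which some nonempty set $S$ satisfies
\[
|S|\le N/2,\qquad \sum_{i\in S,\,j\notin S}W_{ij}\le|S|/\sqrt N.
\]
Its spectrum makes $W$ irreducible and aperiodic. Let $c=1$, let the nodes of $S$ share one fair label in each round, and let the other nodes be informed. Then $\vmin=1/N$ and $K(\Theta)\ge1/4$, so a bound using $\lmax(W)=0$ admits an odd $n=O(\log N)$.

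A walk started uniformly on $S$ never puts mass above $1/|S|$ on a node, so it leaves $S$ within $n$ steps with probability at most $n/\sqrt N$. The same then holds for some fixed start $i\in S$. For this $i$, the sum \eqref{eq:unroll} is within $2n^2/\sqrt N$ of a sum of $n$ independent fair signs. When $N$ is large this distance is below $1$, and node $i$ errs with probability $1/2$.
\end{example}

\section{Discussion and Future Work}

The sample bound follows from the one-node argument and one Rayleigh quotient. It holds on every strongly connected graph, but it need not be the best bound on each of them. Some matrices mix much faster than $\gamma$ and $\vmin$ suggest, and Remark~\ref{rem:mixing} shows how to use that information when it is available. Our proof uses the same matrix in every round, and we have not treated time-varying graphs such as those of \citet{nedic}.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

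We use Hoeffding's lemma \citep{hoeffding}: a random variable $z\in[-C,C]$ satisfies $\E[e^{-sz}]\le e^{s^2C^2/2-s\E[z]}$ for all real $s$.

Fix $\theta^*\in\Theta^*$ and $\psi\notin\Theta^*$. Write $K=K(\Theta)$ and $I_j=I_j(\theta^*,\psi)$, and set
\[
s=\frac{2\gamma K}{5C^2},\qquad
D=\operatorname{diag}\bigl(e^{s^2C^2/2-sI_j}\bigr),\qquad
A=e^{sK/2}D^{1/2}WD^{1/2}.
\]
We follow the ratios $r_i^{(k)}=\rho_i^{(k)}(\psi)/\rho_i^{(k)}(\theta^*)$ through their moments $m_i^{(k)}=\E[(r_i^{(k)})^s]$. The normalizing constants in \eqref{eq:alg} cancel in a ratio, so the weighted AM--GM inequality gives
\[
\bigl(r_i^{(k)}\bigr)^s=\prod_j\Bigl(e^{-sz_j^{(k)}}\bigl(r_j^{(k-1)}\bigr)^s\Bigr)^{W_{ij}}
\le\sum_jW_{ij}\,e^{-sz_j^{(k)}}\bigl(r_j^{(k-1)}\bigr)^s .
\]
Round $k$ is independent of the earlier rounds, so taking expectations yields $\mbf m^{(k)}\le WD\,\mbf m^{(k-1)}$. Since $WD$ has nonnegative entries and $\mbf m^{(0)}\le R^s\one$,
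\[
\mbf m^{(n)}\le R^s(WD)^n\one=R^se^{-nsK/2}\,D^{-1/2}A^nD^{1/2}\one .
\]
Lemmas~\ref{lem:form} and~\ref{lem:power} below give $\|A^n\|\le2$. Also $\|D^{-1/2}\|\,\|D^{1/2}\|\le e^{sC/2}\le e^{2/5}<3/2$, because $I_j\in[0,C]$, $\gamma\le2$ and $K\le C$. Therefore
\[
\sum_i\Prob\bigl(\hat\theta_i^{(n)}=\psi\bigr)
\overset{(a)}\le\sum_i m_i^{(n)}
\overset{(b)}\le\frac{\|\mbf m^{(n)}\|}{\vmin}
\le\frac{3R^se^{-nsK/2}}{\vmin}.
\]
Step $(a)$ is Markov's inequality, since choosing $\psi$ forces $r_i^{(n)}\ge1$. Step $(b)$ uses $\ip{\mbf m^{(n)}}{\one}\le\|\mbf m^{(n)}\|$. Condition~\eqref{eq:main} says exactly that the last expression is at most $\delta/M$. Summing over $\psi\notin\Theta^*$ proves the theorem. \qed

\begin{lemma}\label{lem:form}
The matrix $A$ satisfies $\ip{\mbf h}{A\mbf h}\le\|\mbf h\|^2$ for all $\mbf h\in\mathbb R^N$.
\end{lemma}

\begin{proof}
Scale $\mbf h\ne0$ so that $\mbf f=D^{1/2}\mbf h$ has norm $1$, and put $\sigma=(1-\ip{\mbf f}{\one}^2)^{1/2}$. The weights $v_jf_j^2$ sum to $1$, and $\|\one\pm\mbf f\|^2=2\pm2\ip{\mbf f}{\one}$. By Cauchy--Schwarz,
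\[
K-\sum_jv_jf_j^2I_j\le\sum_jv_j(1-f_j^2)\Bigl(I_j-\frac C2\Bigr)\le\frac C2\,\|\one-\mbf f\|\,\|\one+\mbf f\|=C\sigma .
\]
Jensen's inequality and \eqref{eq:gap} now give, respectively,
\[
\|\mbf h\|^2=\sum_jv_jf_j^2e^{sI_j-s^2C^2/2}\ge e^{sK-sC\sigma-s^2C^2/2},
\qquad
\ip{\mbf h}{A\mbf h}=e^{sK/2}\ip{\mbf f}{W\mbf f}\le e^{sK/2-\gamma\sigma^2}.
\]
The second exponent is at most the first, because $\gamma\le2$ gives
\[
sC\sigma-\gamma\sigma^2+\frac{s^2C^2}{2}\le\frac{s^2C^2}{4\gamma}+\frac{s^2C^2}{\gamma}=\frac{sK}{2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:power}
If a matrix $A$ has nonnegative entries and $\ip{\mbf h}{A\mbf h}\le\|\mbf h\|^2$ for all $\mbf h\in\mathbb R^N$, then $\|A^n\|\le2$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Given $\mbf x$, let $\mbf u^{(k)}=A^k\mbf x$ for $0\le k<n$ and $\mbf u^{(n)}=\frac12A^n\mbf x$. Put $h_i=\bigl(\sum_{k=0}^n(u_i^{(k)})^2\bigr)^{1/2}$. Cauchy--Schwarz gives $\sum_{k=1}^nu_i^{(k)}u_j^{(k-1)}\le h_ih_j$. Multiplying by $v_iA_{ij}\ge0$ and summing over $i$ and $j$,
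\[
\sum_{k=1}^n\ip{\mbf u^{(k)}}{A\mbf u^{(k-1)}}\le\ip{\mbf h}{A\mbf h}\le\|\mbf h\|^2=\sum_{k=0}^n\|\mbf u^{(k)}\|^2 .
\]
The $k$th term on the left is $\|\mbf u^{(k)}\|^2$ for $k<n$ and $2\|\mbf u^{(n)}\|^2$ for $k=n$. Cancelling leaves $\|\mbf u^{(n)}\|\le\|\mbf x\|$.
\end{proof}

\begin{remark}[Not part of the proof]\label{rem:mixing}
One could instead repair the original theorem by assuming \eqref{eq:mixing} and uniform priors. The same moments cover that version, by what is essentially the argument of \citet{nedic}. Let $n$ satisfy \eqref{eq:sixteen} with $\lmax(W)$ in place of $\lmax(\overline W)$. Then \eqref{eq:mixing} gives $\sum_{k=1}^n\sum_j(W^k)_{ij}I_j\ge3nK/4$. Taking $s=K/(2C^2)$ and using H\"older's inequality in place of AM--GM,
\[
\log m_i^{(n)}\le\sum_{k=1}^n\sum_j(W^k)_{ij}\Bigl(\frac{s^2C^2}{2}-sI_j\Bigr)\le-\frac{nK^2}{4C^2}\le\log\frac{\delta}{NM},
\]
and step $(a)$ finishes as before.
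\end{remark}

\end{document}
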